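# A nearly sharp evaluation bound for sparse contractive vertical nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how far the solution of vertical nonlinear complementarity problems can be accelerated. The problems considered have $n$ unknowns on a square grid, nine-point coupling, a solution bounded by $1$, and fixed-point maps that contract by $1-1/\kappa$ in the maximum norm. For a fixed number of matrices and a fixed accuracy, the simplest modulus-based iteration uses $O(n\kappa)$ evaluations of single components of the nonlinear terms. We prove that, for every $\delta>0$, any randomized algorithm needs $\Omega(n\min\{\kappa,\sqrt n\}^{1-\delta})$ such evaluations in the worst case to reach accuracy $1/50$. This holds even if the matrices and the sparsity pattern are known and all other computation is free. Thus, for $\kappa\le\sqrt n$, no acceleration technique lowers the exponent of $\kappa$ on this class. The hard problems have nonconvex terms that depend on two unknowns each. In contrast, $O(n\log(1/\varepsilon))$ evaluations give accuracy $\varepsilon$ when the terms are diagonal and nondecreasing and the matrices are strictly diagonally dominant with positive diagonals.

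**Keywords:** vertical nonlinear complementarity problem; modulus-based method; maximum-norm contraction; evaluation complexity; lower bound

**Mathematics Subject Classification:** 65H10, 65Y20, 68Q17, 90C33

## 1. Introduction

Given matrices $M_1,\dots,M_s\in\mathbb R^{n\times n}$ and mappings $u_1,\dots,u_s:\mathbb R^n\to\mathbb R^n$, the vertical nonlinear complementarity problem (VNCP) asks for a vector $z$ with
$$\min\{z,r_1(z),\dots,r_s(z)\}=0,\qquad r_i(z)=M_iz+u_i(z).\tag{1.1}$$
Minima and maxima of vectors are componentwise. With $T_i(z)=z-r_i(z)$, the problem becomes
$$z=\max\{0,T_1(z),\dots,T_s(z)\}.\tag{1.2}$$
Constant $u_i$ give the vertical linear problem of Cottle and Dantzig [6]. Discrete obstacle problems for Bellman and Isaacs equations also have this form.

Modulus-based matrix splitting (MMS) methods were developed by Bai [3] and carried over to vertical problems in [13, 17]. Much subsequent work seeks to accelerate them; see, for example, [16, 18]. Guo, Lu and Zheng [10] constructed a two-step MMS method for (1.1), which roughly halves the iteration counts in their experiments. They asked how to choose an optimal two-step splitting, and they proposed relaxation and preconditioning as further sources of acceleration.

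Behind these questions lies a more basic one. If every $T_i$ contracts by $1-1/\kappa$ in the maximum norm, the simplest MMS method needs $O(\kappa\log(1/\varepsilon))$ sweeps for accuracy $\varepsilon$. Can some method replace $\kappa$ by a smaller power for sparse problems, as overrelaxation does for the discrete Laplacian?

The usual lower bounds do not decide this. Those for value iteration [9, 11] count evaluations of the whole map and impose a linear-span condition. Their hard instances are chains, which one suitably ordered Gauss–Seidel sweep solves. The component bound in [19] concerns Euclidean monotone inclusions and also assumes a span condition.

There are, moreover, reasons to expect a large acceleration. Chen, Li and Yannakakis [5] approximate the fixed point of any maximum-norm contraction with a number of evaluations polynomial in $n$ and $\log(\kappa/\varepsilon)$. Dong, Jiang, Lee, Padmanabhan and Ye [7] minimize a sum of $n$ convex Lipschitz functions, each of boundedly many variables, with $O(n\log(n/\varepsilon))$ component evaluations, whatever the conditioning.

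In this work, we show that no smaller power of $\kappa$ is possible when $\kappa\le\sqrt n$. Consider nine-point problems with $\|z^*\|_\infty\le1$, and fix $s$ and an accuracy $\varepsilon\le1/50$. The optimal worst-case number of component evaluations is then
$$n\,\kappa^{1-o(1)},$$
up to constant factors (Theorem 3.1). The lower bound covers all adaptive randomized algorithms, with access to derivatives and with free linear algebra. We know of no published lower bound close to $n\kappa$ for component evaluations with a known sparsity pattern. The hard terms depend on two unknowns each, so they lie outside the diagonal case analysed in [10]. Theorem 3.2 shows that this restriction is necessary.

The idea is as follows. A component of $u_i$ can store many bits at different arguments, but a solution evaluates it at only one argument. We use $k$ search problems, each requiring about $k^2$ queries and having a certificate of size about $k$. All the certificates together fit into about $k^2$ components, although finding them costs about $k^3$ evaluations. The main step is to encode the certificates as vectors so that any two contradict each other at a component where their difference is largest. This permits one contraction to test all of them. The entries have size about $k$, so $\kappa$ need only be about $k$. A recursion makes the auxiliary unknowns negligible in number.

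Several tools are borrowed. The search problem is a variant of the pointer functions of Göös, Pitassi and Watson [8] and Ambainis et al. [1]; see also [2]. Its pointers are hidden by polynomial secret sharing [12]. We also use the composition theorem of Ben-David and Kothari [4], the max–min representation of monotone, additively homogeneous functions [14], and two-layer routing as in [15].

Section 2 gives the model and the construction, and Section 3 proves the bounds. Section 4 applies them to particular methods and problems, and Section 5 concludes.

## 2. New construction

We begin with the problem class, the cost model, and the known results that will be used. Throughout, $\|\cdot\|$ is the maximum norm and $x_+=\max\{x,0\}$.

Let $n=m^2$, and index the unknowns by $\{1,\dots,m\}^2$. For $\kappa\ge1$, let $\mathcal V(s,m,\kappa)$ be the class of problems (1.1) with the following properties.

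(I) The $j$th components of $M_iz$ and $u_i(z)$ depend only on the values of $z$ at $j$ and its eight neighbours.

(II) $\|T_i(z)-T_i(z')\|\le(1-1/\kappa)\|z-z'\|$ for all $i,z,z'$.

(III) The solution $z^*$, which is unique by (1.2) and (II), satisfies $\|z^*\|\le1$.

An algorithm is given $s,m,\kappa$ and the matrices $M_i$. In one *evaluation*, it chooses $i,j,z$ and receives the germ at $z$ of the $j$th component of $u_i$. This includes the value and all derivatives that exist there. Every other operation is free.

Let $E(s,m,\kappa,\varepsilon)$ be the least worst-case expected number of evaluations of a randomized algorithm that, on every problem in the class, returns $z$ with $\|z-z^*\|\le\varepsilon$ with probability at least $2/3$.

In the MMS method of [17], as stated in [10, Method 2.1], choose $\Omega=F_i=I$ and $\sigma=2$. Repeated use of $2\max\{x,y\}=x+y+|x-y|$ reduces it to the following form.

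**Method 2.1.** [17] *Set $z^{(0)}=0$. For $\nu=0,1,\dots$, compute*
$$x^{(\nu+1)}=\max_iT_i(z^{(\nu)}),\qquad z^{(\nu+1)}=\tfrac12\big(x^{(\nu+1)}+|x^{(\nu+1)}|\big).$$

Let $f$ be a Boolean function defined on a subset of $\{0,1\}^N$. A *sabotaged input* is a string in $\{0,1,*\}^N$ that can be completed both to a $0$-input and to a $1$-input of $f$. Let $\mathrm{RS}(f)$ be the least worst-case expected number of queries with which a randomized algorithm always finds a star in a sabotaged input. In a composition $f\circ g$, each argument of $f$ is the value of $g$ on a separate block of bits.

**Lemma 2.1.** [4, Theorems 12 and 19] *For partial Boolean functions, $\mathrm{RS}(f\circ g)\ge\mathrm{RS}(f)\mathrm{RS}(g)$. An algorithm computing $f$ with error probability at most $1/3$ makes at least $\mathrm{RS}(f)/3$ expected queries on some input.*

The parity function on $J$ bits has $\mathrm{RS}\ge J/2$, as is seen by placing one star at random among zeros.

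We now define the Boolean function that will be hidden in the VNCP. Let $k$ be a large power of two, and put
$$\lambda=\log_2(8k),\qquad t=2k\lambda.$$

**Construction 2.1 (the function $f$).** Fix a field $\mathbb F$ with $4k$ elements, a subset $X$ with $2k$ elements, and distinct $\omega_1,\dots,\omega_k\in\mathbb F\setminus X$.

A *table* has cells $(i,x)$, where $1\le i\le k$ and $x\in X$. The cells with first index $i$ form *group* $i$. Each cell holds an element of $\mathbb F$ and is marked or unmarked, so it contains $\lambda$ bits. Let $\pi_i$ be the polynomial of degree less than $2k$ that interpolates the elements in group $i$.

Group $j$ *wins* if both of the following hold:

- no cell of group $j$ is marked;
- for every $i\ne j$, we have $\pi_j(\omega_i)\in X$, and the cell $(i,\pi_j(\omega_i))$ is marked.

There is at most one winner. Its *certificate* is the list of these $3k-1$ cells with their contents.

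A *stack* is a sequence of $k$ tables, numbered $\tau=1,\dots,k$. It is *admissible* if every table has a winner and no cell position occurs in more than $\lambda$ of the certificates.

A *port* $c$ consists of a cell position, a copy number in $\{1,\dots,\lambda\}$, a bit position in $\{1,\dots,\lambda\}$, and a sign. There are $4k^2\lambda^2=t^2$ ports. Encode a stack by the bits $\xi(c,\tau)$, where $\xi(c,\tau)$ is the indicated bit of the indicated cell in table $\tau$, complemented if the sign is negative. The copies are therefore identical. On encodings of admissible stacks, let $f(\xi)$ be the parity of the sum of the winners.

Each such $\xi$ determines a *level vector* $e\in\{-k,\dots,k\}^{t^2}$. Go through the tables in the order $\tau=k,k-1,\dots,1$. For each cell in the certificate of table $\tau$, take the first copy of that cell not yet used. At every port $c$ of this copy, set
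$$e_c=\begin{cases}\tau,&\xi(c,\tau)=1,\\-\tau,&\xi(c,\tau)=0.\end{cases}\tag{2.1}$$
Admissibility ensures that an unused copy exists. Set $e_c=0$ at all remaining ports.

Let $f^0$ be the identity on one bit, and let $f^{\ell+1}=f\circ f^\ell$.

Next, these functions are represented by sparse nonlinear equations. A *gate* is a function $G:\mathbb R^2\to\mathbb R$ that is nondecreasing in both arguments and satisfies
$$G(x+h,y+h)=G(x,y)+h.$$
Every gate is nonexpansive in the maximum norm. Examples are the mean, $\min\{x+\alpha,y+\beta\}$, $\max\{x+\alpha,y+\beta\}$, and the copy gate $G(x,y)=x$.

A *module* has two input nodes $a,b$. Every other node $j$ carries a gate $G_j$, which reads at most two nodes of the module. Cycles are allowed. One node, read by no node of the module, is the output. For given input values, an assignment $z$ is a *lower solution* if
$$z_j\le G_j(z)-1$$
at every other node. It is an *upper solution* if $z_j\ge G_j(z)+1$ at these nodes.

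**Construction 2.2 (the modules).** Put $U_\ell=U_0(20t)^\ell$, where $U_0$ will be fixed below. The *data* of a module of level $\ell$ consist of one string $\xi_\sigma\in\{0,1\}^{(t^2k)^\ell}$ for each integer *address* $\sigma\ge0$.

A module of level $0$ has the single gate
$$G(a,b)=\frac{a+b}2+\sum_{\sigma\ge0}(2\xi_\sigma-1)\left(\frac{U_0}4-\left|\frac{a-b}2-\sigma U_0\right|\right)_+.\tag{2.2}$$
The summands have disjoint closed supports, and both partial derivatives lie in $[0,1]$.

A module of level $\ell+1$ contains one module of level $\ell$, called *child $c$*, for each port $c$. Split $\xi_\sigma$ into blocks indexed by $(c,\tau)$. Child $c$ receives block $(c,\tau)$ at address $\sigma t+\tau$, and zero strings at all other addresses. These addresses are distinct because $k<t$. Write $U=U_\ell$. The children are connected in three steps.

*Step 1: states.* A *state* consists of numbers $p_c,q_c,o_c$ for every port and one number $y$. The lower states are the floor and one state for each level vector $e$ of a $1$-input of $f$. The upper states are the ceiling and one state for each level vector of a $0$-input. Their entries are given in Table 1.

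**Table 1.** Lower and upper states.

| state | $p_c$ | $q_c$ | $o_c$ | $y$ |
|---|---|---|---|---|
| floor | $-5t$ | $-5t$ | $-5t-1$ | $-5t$ |
| $1$-input | $2e_c+\lvert e_c\rvert+t$ | $2e_c-\lvert e_c\rvert+t$ | $2e_c+t+\frac1{20}$ if $e_c>0$; otherwise $2e_c+t-1$ | $t$ |
| $0$-input | $2e_c+\lvert e_c\rvert-t$ | $2e_c-\lvert e_c\rvert-t$ | $2e_c-t-\frac1{20}$ if $e_c<0$; otherwise $2e_c-t+1$ | $-t$ |
| ceiling | $5t$ | $5t$ | $5t+1$ | $5t$ |

*Step 2: gates.* Let $w=(a+b)/2$, and let $z_c$ be the output of child $c$. For each coordinate $v$ among the $p_c$, the $q_c$ and $y$, define
$$\Psi_v=\max_{S\text{ lower}}\left[\left(v^S+\tfrac1{20}\right)U+\min\Big\{w,\ \min_c\big(z_c-o_c^SU\big)\Big\}\right].\tag{2.3}$$
Compute $w$ by a mean gate. Compute the inner minima and then the outer maxima in (2.3) by binary gates.

Let $\phi$ be the continuous function with
$$\phi(x)=\sigma tU\quad\text{if }|x-20\sigma tU|\le6tU,\qquad\sigma\in\mathbb Z,\tag{2.4}$$
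that is affine between these intervals. It is odd, nondecreasing and $1$-Lipschitz, so $(x,x')\mapsto x+\phi(x'-x)$ is a gate. Feed the two inputs of child $c$ with
$$\Psi_{p_c}+\phi(a-\Psi_{p_c}),\qquad\Psi_{q_c}+\phi(b-\Psi_{q_c}),\tag{2.5}$$
and feed the output of the module with $\Psi_y$. The number of gates added in this step depends only on $k$. None of them depends on the data.

*Step 3: layout.* We place each module in a two-layer grid $\{1,\dots,m_\ell\}^2\times\{0,1\}$, so that gates read only adjacent sites. Its three terminals, the inputs and the output, lie in the bottom row of layer $1$. A single gate occupies three consecutive sites with its output in the middle. Thus $m_0=3$.

Arrange the children in $t$ rows of $t$, and put the gates of Step 2 in one more row. A *signal* is $a$, $b$, or the output of a child or of one of these gates. For each signal, reserve a vertical track in layer $1$ to the left of the array, and a horizontal track in layer $0$ below each row. Join the horizontal tracks to the vertical track of the same signal. Join each terminal to the horizontal track of its signal below it by a vertical segment in layer $1$. Extend the vertical tracks of $a$, $b$ and $\Psi_y$ to a new bottom row, where they end at the terminals of the module.

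Each signal now has its own tree of sites, and the trees are disjoint. Orient each tree away from its source and put copy gates at its other sites.

Call a node *new* if it is an input of a child, or if it lies outside the children and is not $a$ or $b$. The new nodes form an acyclic circuit fed by $a$, $b$ and the outputs of the children. With a constant $C_1$ depending only on $k$, we have $m_{\ell+1}\le tm_\ell+C_1$, and the number $N_\ell$ of new nodes is at most $C_1m_{\ell+1}$. Hence there is $C=C(k)\ge3$ such that
$$m_\ell\le Ct^\ell,\qquad N_\ell\le Ct^\ell.\tag{2.6}$$
The layout does not depend on $U_0$. We fix $U_0=20C$, so that
$$m_\ell\le U_\ell/20,\qquad N_\ell\le U_\ell/20.\tag{2.7}$$

## 3. Complexity analysis

The first two lemmas concern the function $f$. The third shows that a module of level $\ell$ evaluates $f^\ell$.

**Lemma 3.1.** *Let $e,e'$ be the level vectors of two inputs with different values of $f$. There are $\tau\ge1$ and a port $c_*$ such that*
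$$e_{c_*}=\tau,\qquad e'_{c_*}=-\tau,$$
*and at every port $c$, either $e_c=e'_c$ or $|e_c|,|e'_c|\le\tau$.*

*Proof.* Two different certificates always disagree on a cell that both contain. If their winners are $j\ne j'$, the first contains a marked cell of group $j'$, which is unmarked in the second. If the winners coincide, either the contents of the winning group differ, or both certificates list the same cells.

Let $\tau$ be the largest table index at which the certificates of the two stacks differ. Before table $\tau$ is processed, both stacks use the same copies and assign the same levels. All levels assigned afterwards have modulus at most $\tau$. This proves the last assertion.

At table $\tau$, choose a common cell on which the certificates disagree. Both stacks take the same copy of it. Some bit of this cell differs, and one of the two signs gives the required port $c_*$. □

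**Lemma 3.2.** *For all sufficiently large $k$, $\mathrm{RS}(f)\ge k^3/512$.*

*Proof.* Draw the $k$ tables independently as follows. Choose $x_1,\dots,x_k\in X$, an even group $j$ and an odd group $j'$, all uniformly and independently. Choose $\pi_j$ and $\pi_{j'}$ independently and uniformly subject to
$$\pi_j(\omega_i)=\pi_{j'}(\omega_i)=x_i,\qquad1\le i\le k,$$
and choose the other polynomials independently and uniformly. Mark exactly the cells $(i,x_i)$ with $i\ne j$. Then $j$ wins. Call $(j,x_j)$ and $(j',x_{j'})$ *critical*. Reversing the marks of both critical cells makes $j'$ win.

A given cell belongs to one of these two possible certificates with probability at most $3/k$. Let $\mathcal A$ be the event that no cell does so in more than $\lambda$ tables. For large $k$,
$$\Pr(\mathcal A^c)\le2k^2\binom k\lambda\left(\frac3k\right)^\lambda\le\frac{2k^2\,3^\lambda}{\lambda!}\le\frac1{10}.$$
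Choose one table uniformly, and replace all encodings of the marks of its critical cells by stars. On $\mathcal A$, this gives a sabotaged input.

Fix the coins of an algorithm, and let each query reveal a whole cell of one table. Until it finds a star, the algorithm behaves as on the stack without stars. We analyse that run.

First consider a single table and at most $Q_0$ queries. We claim that
$$\Pr(\text{a critical cell is read})\le4Q_0/k^2.\tag{3.1}$$
Say that group $i$ is *exhausted* once $(i,x_i)$ has been read, or more than $k$ cells of the group have been read. Compare the table with a *blank table*, in which all polynomials are uniform, all cells $(i,x_i)$ are marked, and $j,j'$ are independent of the contents.

The values of a uniform polynomial of degree less than $2k$ at any $2k$ points are independent and uniform. Consequently, given $x_1,\dots,x_k,j,j'$, the answers in the two tables have the same distribution until a query exhausts $j$ or $j'$. The probability of such a query is therefore the same for both tables.

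In the blank table, at most $Q_0/k$ groups receive more than $k$ queries. Each of the first $k$ queries to an unexhausted group finds its marked cell with conditional probability at most $1/k$. The expected number of exhausted groups is thus at most $2Q_0/k$. Independently of the run, each group is $j$ or $j'$ with probability $2/k$. This proves (3.1).

Now take $Q_0=k^2/32$, and consider the first $Q=k^3/256$ queries to the whole stack. At most $k/8$ tables receive more than $Q_0$ queries. For any one table, fix the other tables and apply (3.1). Its first $Q_0$ queries include a critical cell with probability at most $1/8$. Hence the expected number of tables in which a critical cell is read is at most $k/4$.

The starred table is independent of this run, so a star is found within $Q$ queries with probability at most $1/4$. With probability greater than $1/2$, the event $\mathcal A$ holds and more than $Q$ queries are needed. Averaging over the coins gives $\mathrm{RS}(f)\ge Q/2$. □

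**Lemma 3.3.** *Give a module of level $\ell$ the inputs*
$$a=w+\sigma U_\ell,\qquad b=w-\sigma U_\ell,$$
*where $w\in\mathbb R$ and $\sigma\ge0$ is an integer.*

*(I) For any data, there are a lower solution with output $w-U_\ell$ and an upper solution with output $w+U_\ell$.*

*(II) If $f^\ell(\xi_\sigma)=1$, there is a lower solution with output $w+U_\ell/20$. If $f^\ell(\xi_\sigma)=0$, there is an upper solution with output $w-U_\ell/20$.*

*These solutions can be chosen with all values within $(\sigma+1)U_\ell$ of $w$.*

*Proof.* For $\ell=0$, the gate (2.2) has the value $w+(2\xi_\sigma-1)U_0/4$, and the assertions follow from $U_0\ge60$. Assume them at level $\ell$, and consider level $\ell+1$, with $U=U_\ell$.

We first compare a lower state $S$ with an upper state $S'$. For every coordinate $v$ among the $p_c$, the $q_c$ and $y$, we claim that
$$v^S-v^{S'}+\frac1{10}\le\max\Big\{0,\ \max_c\big(o_c^S-o_c^{S'}\big)\Big\}.\tag{3.2}$$

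*Case 1.* $S$ is the floor or $S'$ is the ceiling. In states that come from inputs of $f$, we have $|v|\le3k+t\le4t$. Hence $v^S-v^{S'}\le-t$, and (3.2) holds.

*Case 2.* Both states come from inputs of $f$. Take $\tau$ and $c_*$ from Lemma 3.1. Then
$$o_{c_*}^S-o_{c_*}^{S'}=4\tau+2t+\frac1{10}.$$
Both functions $x\mapsto2x\pm|x|$ are increasing, and each increases by exactly $4\tau$ on $[-\tau,\tau]$. Lemma 3.1 therefore gives $v^S-v^{S'}\le4\tau+2t$. Again (3.2) holds.

By (2.3) and (3.2),
$$\begin{aligned}
\Psi_v&\ge w+\left(v^S+\tfrac1{20}\right)U&&\text{if }z_c=w+o_c^SU\text{ for all }c,\\
\Psi_v&\le w+\left(v^{S'}-\tfrac1{20}\right)U&&\text{if }z_c=w+o_c^{S'}U\text{ for all }c.
\end{aligned}\tag{3.3}$$

We now build the lower solutions. For (I), let $S$ be the floor. For (II), apply $f^\ell$ to the blocks of $\xi_\sigma$. The result is a $1$-input of $f$; let $S$ be its state.

Give the output of child $c$ the value $w+o_c^SU$, and evaluate the acyclic circuit of new nodes exactly. By (3.3), (2.4), (2.5) and the monotonicity of gates, the values at the two inputs of child $c$ and at the output of the module exceed
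$$w+(p_c^S+\sigma t)U,\qquad w+(q_c^S-\sigma t)U,\qquad w+y^SU,\tag{3.4}$$
respectively, by at least $U/20$.

Subtract from each new node its depth, that is, the length of the longest path reaching it in this circuit. Every argument of its gate has smaller depth, so now $z_j\le G_j(z)-1$ at all new nodes. By (2.7), no value has decreased by more than $U/20$. We can therefore lower the inputs of the children and the output of the module to exactly the values (3.4). No new node reads these nodes, so the inequalities remain true.

Child $c$ now has inputs $w_c\pm\sigma_cU$, where
$$w_c=w+\frac{p_c^S+q_c^S}2U,\qquad\sigma_c=\sigma t+\frac{p_c^S-q_c^S}2.$$
Suppose that $S$ has a level vector with $e_c>0$. Then $\sigma_c=\sigma t+e_c$, and by (2.1), the string at this address has $f^\ell$-value $1$. The prescribed output of the child is $w_c+U/20$, so (II) supplies its lower solution. In every other case, the prescribed output is $w_c-U$, and (I) supplies it. Together, these assignments form a lower solution of the module.

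In (II), the output is $w+tU=w+U_{\ell+1}/20$. In (I), it is $w-5tU$, which may be lowered to $w-U_{\ell+1}$. Upper solutions are obtained in the same way from upper states, by using the second line of (3.3) and adding the depths.

It remains to bound the values. All entries of states have modulus at most $5t+1$. The intermediate results in (2.3) therefore lie within $(15t+3)U\le16tU$ of $w$. Each gate in (2.5) returns a value between its arguments. The depths change these values by less than $U$, and the values (3.4) are within $(\sigma+5)tU$ of $w$. By induction, the values in a child lie within
$$|w_c-w|+(\sigma_c+1)U\le5tU+(\sigma+1)tU$$
of $w$. All values are thus within $(\sigma+1)\,20tU=(\sigma+1)U_{\ell+1}$ of $w$. □

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for all $s,m\ge1$, $\kappa\ge1$ and $0<\varepsilon\le1/50$, with $n=m^2$,*
$$\gamma\,n\min\{\kappa,\sqrt n\}^{1-\delta}\le E(s,m,\kappa,\varepsilon)\le sn\left\lceil\kappa\ln\frac1\varepsilon\right\rceil.\tag{3.5}$$
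*Method 2.1 attains the upper bound. The lower bound already holds for a family with the following properties:*

- *$T_2=\dots=T_s=0$, and $T_1$ preserves the componentwise order;*
- *$M_1$ is one fixed, strictly diagonally dominant M-matrix with at most three nonzero entries per row;*
- *each component of $u_1$ is constant or a piecewise linear function of the difference of two specified unknowns.*

*Proof.* Put $\rho=1-1/\kappa$. Method 2.1 is the fixed-point iteration for (1.2). Thus $\|z^{(\nu)}-z^*\|\le\rho^\nu\le e^{-\nu/\kappa}$, and each step uses $sn$ evaluations. This proves the upper bound.

For the lower bound, fix $k$ so large that Lemma 3.2 applies and
$$\frac{k^3}{512t^2}=\frac{k}{2048\lambda^2}\ge(40k\lambda)^{1-\delta}=(20t)^{1-\delta}.\tag{3.6}$$
The constants $t,C,U_0$ now depend only on $\delta$. Put $\theta=\min\{\kappa,m\}$, and take $M_i=I$, $u_i=0$ for $i\ge2$.

If $\theta<2U_0$, take $M_1=I$, and let $T_1$ be an unknown constant vector in $\{0,1\}^n$. An approximate solution determines the parity of this vector. Lemma 2.1 gives $E\ge n/6$, which suffices because $\theta$ is bounded.

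Otherwise, let $L$ be the largest integer with $2U_L\le\theta$. The map
$$(x,y,l)\mapsto(x+y+l,\ x-y)$$
is injective on the two-layer grid and sends adjacent sites to nine-point neighbours. It places a module of level $L$ in a square of side $3m_L$, and $3m_L\le m$ by (2.7). By (2.6), the $m\times m$ grid therefore has room for
$$J=\left\lfloor\frac m{3m_L}\right\rfloor^2\ge\frac{n}{36C^2t^{2L}}\tag{3.7}$$
disjoint modules. Give each of them its own input of $f^L$ at address $0$, and zero strings at the other addresses.

Define $G:\mathbb R^n\to\mathbb R^n$ by the gates of these modules, with $G_j=0$ at their $2J$ inputs and at unused sites. This map is order preserving and nonexpansive. Let $x^*$ be the unique fixed point of $\rho G$.

In each module, choose one of the lower solutions of Lemma 3.3 with $w=\sigma=0$. Extend by zero to a vector $x$. Since $x_j+1\le U_L+1\le\kappa$, every gate satisfies
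$$\rho G_j(x)\ge\rho(x_j+1)=x_j+1-\frac{x_j+1}\kappa\ge x_j.$$
Hence $x\le\rho G(x)$, and iteration gives $x\le x^*$. Upper solutions bound $x^*$ from above in the same way. It follows that $\|x^*\|\le U_L$. At the output of each module, $x^*$ is at least $U_L/20$ if its value of $f^L$ is $1$, and at most $-U_L/20$ if that value is $0$.

Let $\mathbf 1$ be the vector of ones, and put
$$T_1(z)=\frac12\mathbf1+\frac\rho{2U_L}G\big(U_L(2z-\mathbf1)\big),\qquad z^*=\frac12\mathbf1+\frac{x^*}{2U_L}.$$
Then $z^*=T_1(z^*)\in[0,1]^n$, so $z^*$ solves (1.2).

If gate $j$ reads $j_1$ and $j_2$, define
$$(M_1z)_j=z_j-\frac\rho2(z_{j_1}+z_{j_2}),$$
with $j_1=j_2$ for a copy gate. At the other sites, define $(M_1z)_j=z_j$. Set $u_1(z)=z-T_1(z)-M_1z$. A gate minus the mean of its arguments depends only on their difference. The resulting problem therefore belongs to $\mathcal V(s,m,\kappa)$ and has all the listed properties.

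The output components of $z^*$ are at least $1/2+1/40$ or at most $1/2-1/40$. An approximation within $1/50$ thus determines all $J$ values of $f^L$, and hence their parity.

Only the gates (2.2) depend on the data, and the germ of such a gate at any point depends on at most one bit. Each evaluation can therefore be answered with at most one bit query. Lemmas 2.1 and 3.2, together with (3.6) and (3.7), give
$$E\ge\frac13\cdot\frac J2\left(\frac{k^3}{512}\right)^L\ge\frac n{216C^2}(20t)^{L(1-\delta)}.$$
By the maximality of $L$, $(20t)^L>\theta/(40tU_0)$. This proves the lower bound. □

The next theorem shows that the second unknown in the nonlinear terms is essential.

**Theorem 3.2.** *Let every $M_i$ be strictly diagonally dominant by rows, with positive diagonal. Suppose that $(u_i(z))_j=u_{ij}(z_j)$, where each $u_{ij}$ is nondecreasing, and that (1.1) has a solution with $\|z^*\|\le1$. For $0<\varepsilon<1$, a deterministic algorithm finds $z$ with $\|z-z^*\|\le\varepsilon$ using at most $5sn\lceil\log_2(1/\varepsilon)\rceil$ evaluations.*

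*Proof.* Suppose that $\|z-z^*\|\le2\eta$. Evaluate each $u_{ij}$ at the five points $z_j+l\eta$, $-2\le l\le2$. Let $\hat u_{ij}$ be the piecewise linear interpolant, extended by constants. The VNCP with these terms has a solution $\hat z$, since multiplying its residuals $\hat r_i$ by a small positive constant makes (1.2) a contraction. Finding $\hat z$ requires no further evaluations.

We claim that $\|\hat z-z^*\|\le\eta$. Suppose that $\hat z_j-z_j^*=\|\hat z-z^*\|>\eta$. Some interpolation point $x$ lies between $z_j^*$ and $\hat z_j$, so
$$\hat u_{ij}(\hat z_j)\ge\hat u_{ij}(x)=u_{ij}(x)\ge u_{ij}(z_j^*).$$
Diagonal dominance gives $(M_i(\hat z-z^*))_j>0$. Thus $(\hat r_i(\hat z))_j>(r_i(z^*))_j$ for all $i$, and also $\hat z_j>z_j^*$. The two minima in row $j$ cannot both vanish. The case $z_j^*-\hat z_j=\|\hat z-z^*\|>\eta$ is symmetric.

Starting from $z=0$, each round of $5sn$ evaluations therefore halves the error bound. □

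Theorem 3.2 counts evaluations only. It makes no claim about the arithmetic cost of solving the interpolated problems.

## 4. Examples

The following examples show what Theorem 3.1 does and does not cover. In the first two, $s$ and $\varepsilon\le1/50$ are fixed.

**Example 4.1.** Let $\kappa\le\sqrt n$, and consider a method that solves every problem in $\mathcal V(s,m,\kappa)$ using at most $\beta n$ evaluations per iteration. By (3.5), it needs at least $(\gamma/\beta)\kappa^{1-\delta}$ expected iterations on some problem.

The two-step method of [10] has $\beta=2s$, whatever splittings and parameters are used. They may change at every step, depend on all earlier evaluations, and require exact solves with dense matrices. The bound also covers Anderson acceleration and Newton-type methods, since an evaluation includes derivatives. It covers nonlinear multigrid and adaptive Gauss–Seidel orderings when their evaluations are counted. On this class, none of these methods improves on Method 2.1 by a fixed power of $\kappa$.

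**Example 4.2.** Take $\kappa=m=1/h$. This is the scaling of monotone schemes for discounted first-order Hamilton–Jacobi equations. Theorem 3.1 gives
$$E(s,m,m,\varepsilon)=n^{3/2+o(1)}=h^{-3+o(1)}.$$
The hard maps are order preserving. Hence no method of fast marching or fast sweeping type solves all monotone nine-point problems in this class with a nearly linear number of evaluations. The hard instances are nonconvex and vary on the scale of the grid, so this says nothing about smooth or convex Hamiltonians.

**Example 4.3.** The test problems of [10] use the diagonal terms $z/(1+z)$ and $\arctan z$. Theorem 3.1 gives no lower bound for them. More generally, Theorem 3.2 shows that, under its hypotheses, counting evaluations cannot give a lower bound that grows with $\kappa$.

## 5. Conclusions

For contractive nine-point VNCPs with $\kappa\le\sqrt n$, a fixed number of matrices and a fixed accuracy at most $1/50$, we have determined the evaluation complexity up to a factor $\kappa^{o(1)}$. The basic modulus-based iteration attains it. On this class, an optimal two-step splitting can therefore save at most a factor $\kappa^{o(1)}$ in the worst case. Larger gains must use further structure, such as diagonal nonlinear terms or convexity.

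Three questions remain open here. For $\kappa>\sqrt n$, our lower bound stays at $n^{3/2-o(1)}$, and we do not know whether it is sharp. The lower bound does not contain the factor $\log(1/\varepsilon)$ of the upper bound. Finally, the layout uses diagonal neighbours to cross signals, so the proof does not cover five-point stencils.

## Use of AI tools declaration

This article was written by an AI system.
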